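# How Stable Can Model Weights Be? Sharp Limits for Averaging Fixed Models Under the Log Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vassend (2026) reports that divergence-based model weights vary less between samples than stacking weights do. This paper determines how far such stability can be improved. We consider $K$ models fixed in advance, $n$ i.i.d. observations and the log score, and we measure instability by the sum of the standard deviations of the weights. Among methods whose instability never exceeds $\rho\le1$, the smallest worst-case excess loss over the best mixture is of order $\min\{\log K,\log(1+K/(n\rho^2))\}$. This needs no assumption on likelihood ratios, tails or correct specification. Divergence-based weighting is far from this limit. As $K$ grows, its worst-case instability is $(1-o(1))\sqrt K$, asymptotically the largest that any method can have. In a Gaussian limit it falls to order $\sqrt{K/\log K}$. For small target levels of loss and instability, no choice of its penalty constant in advance avoids an extra factor of order $\log K$ in sample size.

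## 1 INTRODUCTION

Model weights are used both to average predictions and to judge which models deserve trust. The second use makes sense only if a new sample would give similar weights. Vassend (2026) proposes divergence-based model weighting and names stability as one of its strengths. The evidence is a regression simulation in which the weights have a smaller average standard deviation than those of competing methods. This paper asks how small that standard deviation can be made without losing accuracy, and how close divergence-based weighting comes.

In brief, the setting is as follows. A *problem* consists of $K\ge2$ densities $p_1,\dots,p_K$ and a distribution $Q$ under which $0<\max_kp_k(y)<\infty$ almost surely. For $w$ in the probability simplex $S^K$, write $p_w=\sum_kw_kp_k$. A *method* uses the densities and an i.i.d. sample $y_1,\dots,y_n$ from $Q$ to produce weights $\hat w\in S^K$. Its *instability* and its *excess loss* are

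$$\sigma(\hat w)=\sum_k\operatorname{sd}(\hat w_k),\qquad R(\hat w)=\sup_u\,\mathrm E\log\frac{p_u(y)}{p_{\hat w}(y)}.\tag{1}$$

Here $u$ ranges over the interior of $S^K$, and the expectation covers both the sample and a new observation $y$. Figure 2 of Vassend (2026) plots estimates of $\sigma/K$. By the Cauchy–Schwarz inequality, every method has $\sigma\le\sqrt{K-1}$, which is the instability of picking one model uniformly at random.

Our main result implies that, for $\rho\le1$ and $\varepsilon<1/32$, guaranteeing both $\sigma\le\rho$ and $R\le\varepsilon$ takes a sample of size

$$n\asymp\frac{K}{\varepsilon\rho^2}.\tag{2}$$

The symbol $\asymp$ means equality up to universal constant factors. The lower bound applies to all methods. The upper bound is attained by the posterior mean of the mixture weights under a Dirichlet prior. In particular, one such method has $\sigma\le1$ and $R\le3K/n$ on every problem.

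We also construct problems on which divergence-based weighting has instability $(1-o(1))\sqrt K$. Its worst-case instability can therefore be divided by about $\sqrt K$ while achieving the usual minimax rate $K/n$. By (2), going further by more than a constant factor requires more data.

It is important that the models are fixed. Our negative results carry over to the setting with fitted models, which contains fixed models as a special case. Our positive results cover models fitted on separate data, conditionally on those data. They do not cover the variation caused by refitting.

Section 2 describes the methods and earlier work. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 EXISTING METHODS AND STABILITY GUARANTEES

### 2.1 Model Weighting Methods

Let $\ell(w)=\sum_i\log p_w(y_i)$. Divergence-based weighting with constant $c>0$ solves

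$$\min_{w\in S^K}\;c\sum_kw_k\log\frac{w_k}{\pi_k}-\ell(w).\tag{3}$$

Vassend (2026) argues for $c=1$ and takes $\pi_k\propto e^{-\hat{op}_k}$, where $\hat{op}_k$ is a cross-validated estimate of the optimism of model $k$. For a fixed model this estimate is zero, so we take $\pi$ to be uniform. McLatchie et al. (2025) study the same objective within a single Bayesian model.

For fixed models, stacking with the log score (Yao et al., 2018) maximizes $\ell$. Negative exponentiated weighting sets $w_k\propto\prod_ip_k(y_i)$.

The last method we need treats $w$ as an unknown parameter, as in Cover (1991) and Kamary et al. (2014). We define the *Dirichlet weights* by

$$\hat w^\alpha=\int w\,\Pi(dw),\qquad\Pi(dw)\propto e^{\ell(w)}\prod_kw_k^{\alpha-1}\,dw.\tag{4}$$

### 2.2 Earlier Guarantees

Without a stability requirement, the minimax excess loss for mixtures is of order $K/n$ when $n\ge K$. Compton et al. (2026) prove this for arbitrary densities when $Q$ is one of the mixtures, and they treat misspecification with additional logarithmic factors.

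Huggins and Miller (2023) show that Bayesian model probabilities can be unstable under misspecification, and they propose bagging as a remedy. Soloff et al. (2024) give assumption-free stability guarantees for bagging. The generic averaging argument does not reach (2), however. Averaging a rate-optimal method over $M$ disjoint batches guarantees $\sigma\le\sqrt{K/M}$ and $R=O(KM/n)$, which leads to a sample size of order $K^2/(\varepsilon\rho^2)$. Eaton et al. (2026) bound the disagreement between independent runs of stacking, but for predictions rather than weights.

The closest framework is that of Chakraborty et al. (2026), who study minimax risk under constraints on algorithmic stability. A cost of $\rho^{-2}$ is also familiar from replicable learning (Impagliazzo et al., 2022). Our lower bound uses the established idea of turning a variance constraint into a bias through the information inequality (see Derumigny and Schmidt-Hieber, 2023). We know of no earlier determination of the trade-off between the two quantities in (1).

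## 3 THEORETICAL PERSPECTIVES ON THE STABILITY OF MODEL WEIGHTS

We first find the best possible trade-off, and then compare divergence-based weighting with it.

### 3.1 The Best Possible Trade-Off

Under misspecification, posterior variance can in general understate sampling variance by an arbitrary factor. For Dirichlet weights it cannot.

**Theorem 3.1.** *Let $\alpha>2$. For every problem and every $n\ge1$:*

1. *Every bounded measurable function $\varphi$ on $S^K$ satisfies*
$$\operatorname{Var}\Big(\int\varphi\,d\Pi\Big)\le\frac{\alpha}{\alpha-1}\,\mathrm E\operatorname{Var}_\Pi(\varphi).$$
2. *For every $k$, $\operatorname{sd}(\hat w^\alpha_k)\le\mathrm E[\hat w_k^\alpha]/\sqrt{\alpha-2}$. Consequently $\sigma(\hat w^\alpha)\le1/\sqrt{\alpha-2}$.*
3. *The excess loss satisfies $R(\hat w^\alpha)\le\log\dfrac{n+\alpha K}{n+1}$.*

The reason for part 1 is that deleting an observation changes a posterior mean by a posterior covariance. Efron (2015) and Giordano and Broderick (2023) use related covariances to approximate sampling variance. For mixtures, the curvature of the log likelihood bounds the sum of the squared covariances at every sample size.

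Part 2 controls each weight relative to its own size, so even small weights are reproducible when $\alpha$ is large. Part 3 combines two standard devices: the exchangeability argument for Laplace's rule (Catoni, 1997) and the shrinking of the simplex in Blum and Kalai (1999).

Let $R^*(n,K,\rho)$ be the infimum of the worst-case excess loss over all methods that have $\sigma\le\rho$ on every problem with $K$ models and $n$ observations.

**Theorem 3.2.** *For all $n\ge1$, $K\ge2$ and $0<\rho\le1$,*

$$R^*(n,K,\rho)\asymp\min\Big\{\log K,\ \log\Big(1+\frac{K}{n\rho^2}\Big)\Big\}.$$

*Moreover,*

$$\min\Big\{\frac1{32},\frac{K}{1536\,n\rho^2}\Big\}\le R^*(n,K,\rho)\le\frac{3K}{n\rho^2}.\tag{5}$$

*The lower bounds hold even if stability and accuracy are required only when $Q$ is a mixture of the models.*

The bounds in (5) give (2). The optimal order is attained by Dirichlet weights with $\alpha=2+\rho^{-2}$, or by equal weights when $\log K$ is the smaller term.

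### 3.2 Where Divergence-Based Weighting Stands

#### 3.2.1 A worst-case example

Say that a method is *$B$-close to stacking* if it always satisfies $\ell(\hat w)\ge\max_w\ell(w)-B$. The penalty in (3) lies between $0$ and $c\log K$, so divergence-based weighting has this property with $B=c\log K$. The Brier penalty that Vassend (2026) also considers has it with $B=2c$.

**Theorem 3.3.** *Fix $0<\eta<1/2$. For all sufficiently large $K$ there is a sequence of problems, indexed by $n$, in which $Q$ is a mixture of the $K$ models and every method that is $K^{1/2-\eta}$-close to stacking satisfies*

$$\liminf_{n\to\infty}\sigma(\hat w)\ge(1-\delta_K)\sqrt K.$$

*Here $\delta_K$ depends only on $K$ and $\eta$, and tends to zero as $K\to\infty$.*

The example has many rare outcomes. Most of the models guess which of them will occur, and the others are point masses that can fill in whatever probability a guess leaves missing. Filling in removes the curvature that normally makes the log score favor a mixture. The likelihood then rewards the luckiest guess by a margin that the penalty cannot overcome.

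This does not contradict the simulation in Vassend (2026). It shows that, to first order in $K$, the worst case of divergence-based weighting is no better than that of stacking.

#### 3.2.2 Changing the constant $c$

A natural response is to take $c$ much larger. This does not reach (2).

**Theorem 3.4.** *There is a universal constant $\kappa>0$ with the following property. Let $0<\varepsilon<1/32$ and $0<\rho\le1/120$. Suppose that, for some $c$ depending only on $(n,K,\varepsilon,\rho)$, the weights (3) have $R\le\varepsilon$ and $\sigma\le\rho$ on every problem with $K$ models and $n$ observations. Then*

$$n\ge\kappa\,\frac{K\log K}{\varepsilon\rho^2}.$$

Briefly, stability forces $c$ to be at least of order $K/\rho^2$. Such a penalty costs order $c\log K/n$ when a single model is correct.

#### 3.2.3 An asymptotic result

The penalty does improve worst-case stability when the data behave like Gaussian noise. Let $A$ be a matrix with columns $a_1,\dots,a_K\in\mathbb R^d$, and let $\theta\in\mathbb R^d$. On $y\in\{-1,1\}^d$, for large $n$, put

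$$p_k(y)=2^{-d}\big(1+\langle a_k,y\rangle/\sqrt n\big),\qquad Q(y)=2^{-d}\big(1+\langle\theta,y\rangle/\sqrt n\big).$$

Up to a term that does not depend on $w$, Taylor expansion gives $\ell(w)=-\frac12\|Y_n-Aw\|^2+o_P(1)$ uniformly in $w$. Here $Y_n=n^{-1/2}\sum_iy_i$ converges in law to $Y\sim N(\theta,I_d)$. We define the *Gaussian limit problem* by using $-\frac12\|Y-Aw\|^2$ in place of $\ell(w)$.

**Theorem 3.5.** *Let $\sigma_K$ be the supremum, over $d$, $A$ and $\theta$, of the instability of (3) with $c=1$ in the Gaussian limit problem. As $K\to\infty$,*

$$(1-o(1))\sqrt{\frac{K}{8\log K}}\le\sigma_K\le(1+o(1))\sqrt{\frac{K}{2\log K}}.$$

*For stacking and for negative exponentiated weighting, the corresponding supremum is $\sqrt{K-1}$.*

In this limit, then, the stability advantage of divergence-based weighting is real. In the worst case it amounts to a factor of order $\sqrt{\log K}$.

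## 4 CONCLUSION

For fixed models under the log score, we have determined the trade-off between weight stability and predictive accuracy up to universal constants. Divergence-based weighting does not attain it for any choice of $c$, while a Dirichlet posterior mean does. The price is computational, since (4) requires integrating a log-concave density rather than minimizing a convex function.

Two questions remain. First, we do not know whether a penalized likelihood, such as the mode of the posterior in (4), attains the same trade-off. Second, it would be useful to extend Theorem 3.1 to models fitted on the same data. That will require some assumption on the stability of the fits themselves.

## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 3.1 (the Dirichlet weights)

We need two published inequalities.

**Lemma A.1** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $T$ and $T_1,\dots,T_n$ be square-integrable functions of independent variables $y_1,\dots,y_n$, where $T_i$ does not depend on $y_i$. Then $\operatorname{Var}T\le\sum_i\mathrm E(T-T_i)^2$.*

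**Lemma A.2** (Brascamp and Lieb, 1976; see also Bobkov and Ledoux, 2000). *Let a probability measure $\Pi$ have density $e^{-U}$ on an open convex set, where $U$ is twice continuously differentiable with positive definite Hessian form $H_w$. Every continuously differentiable $F\in L^2(\Pi)$ satisfies*

$$\operatorname{Var}_\Pi F\le\int\sup_{v\ne0}\frac{(\partial_vF(w))^2}{H_w(v)}\,\Pi(dw).$$

We write $\Pi[F]$ for $\int F\,d\Pi$.

**Part 1.** Fix the sample and work on the interior of $S^K$. For a direction $v$ with $\sum_kv_k=0$, let $b_i(v)=\sum_kv_kp_k(y_i)/p_w(y_i)$. The negative log posterior density has Hessian form

$$H_w(v)=\sum_ib_i(v)^2+(\alpha-1)\sum_k\frac{v_k^2}{w_k^2}.$$

Each $b_i(v)$ is an average of the numbers $v_k/w_k$, with weights $w_kp_k(y_i)/p_w(y_i)$. Hence $b_i(v)^2\le\sum_kv_k^2/w_k^2$, and

$$H_w(v)\ge\sum_ib_i(v)^2,\qquad H_w(v)\ge\alpha\,b_i(v)^2\quad\text{for each }i.\tag{6}$$

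The posterior without $y_i$ has density

$$f_i(w)=\frac{1/p_w(y_i)}{\Pi[1/p_w(y_i)]}$$

with respect to $\Pi$. This function lies in $L^2(\Pi)$. Indeed, the density of $\Pi$ contains one factor $p_w(y_i)$, the remaining factor $1/p_w(y_i)$ is at most a constant times $1/w_k$ for some $k$, and $w_k^{\alpha-2}$ is integrable.

Since $\partial_vf_i=-f_ib_i(v)$, Lemma A.2 and the second bound in (6) give $\Pi[f_i^2]-1\le\Pi[f_i^2]/\alpha$. Thus

$$\Pi[f_i^2]\le\frac{\alpha}{\alpha-1}.\tag{7}$$

Deleting $y_i$ changes the posterior mean of $\varphi$ by $d_i=\operatorname{Cov}_\Pi(\varphi,f_i)$. Put $F=\sum_id_if_i$. By Cauchy–Schwarz and the first bound in (6),

$$(\partial_vF)^2\le\Big(\sum_id_i^2f_i^2\Big)H_w(v).$$

Lemma A.2 and (7) therefore give $\operatorname{Var}_\Pi F\le\frac{\alpha}{\alpha-1}\sum_id_i^2$. It follows that

$$\Big(\sum_id_i^2\Big)^2=\operatorname{Cov}_\Pi(\varphi,F)^2\le\frac{\alpha}{\alpha-1}\operatorname{Var}_\Pi(\varphi)\sum_id_i^2.$$

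So $\sum_id_i^2\le\frac{\alpha}{\alpha-1}\operatorname{Var}_\Pi(\varphi)$ for every sample, and Lemma A.1 proves part 1.

**Part 2.** Under $\Pi$, the coordinate $t=w_k$ has density $t^{\alpha-1}g(t)$. Here $g$ is $(1-t)^{\alpha(K-1)-1}$ times a polynomial that is positive on $(0,1)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\lambda=-g'/g$ is nondecreasing. Integration by parts gives

$$\Pi[t\lambda(t)]=\alpha,\qquad\Pi[t^2\lambda(t)]=(\alpha+1)\Pi[t].$$

The nondecreasing functions $t$ and $\lambda(t)$ have nonnegative covariance under the probability measure proportional to $t\,d\Pi$. This says that $(\alpha+1)\Pi[t]^2\ge\alpha\Pi[t^2]$, that is,

$$\operatorname{Var}_\Pi(w_k)\le(\hat w_k^\alpha)^2/\alpha.$$

Part 1 now gives

$$(\alpha-1)\operatorname{Var}(\hat w^\alpha_k)\le\mathrm E[(\hat w_k^\alpha)^2]=\operatorname{Var}(\hat w^\alpha_k)+(\mathrm E\hat w_k^\alpha)^2.$$

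Rearranging proves the bound for each $k$. Summing over $k$ proves the bound on $\sigma$.

**Part 3.** Now let $\Pi$ be the posterior given $n+1$ observations, and let $G$ be its density. Fix $k$ and put $r(w)=\sum_{i=1}^{n+1}p_k(y_i)/p_w(y_i)$.

Let $e_k$ be the $k$th vertex of the simplex. For $0<t<1$, the map $w\mapsto(1-t)w+te_k$ sends the simplex injectively into itself with Jacobian $(1-t)^{K-1}$. Comparing the factors of $G$ one at a time shows that

$$G((1-t)w+te_k)\ge(1-t)^{K(\alpha-1)+n+1}\,(1+tr(w))\,G(w).$$

Integrating gives $1+t\,\Pi[r]\le(1-t)^{-(n+\alpha K)}$. Letting $t\to0$ gives $\Pi[r]\le n+\alpha K$.

Let $\hat w^{(i)}$ be the Dirichlet weights computed without $y_i$. Then $1/p_{\hat w^{(i)}}(y_i)=\Pi[1/p_w(y_i)]$. By exchangeability,

$$\mathrm E\frac{p_k(y)}{p_{\hat w^\alpha}(y)}=\frac1{n+1}\,\mathrm E\sum_i\frac{p_k(y_i)}{p_{\hat w^{(i)}}(y_i)}=\frac{\mathrm E\,\Pi[r]}{n+1}\le\frac{n+\alpha K}{n+1}.$$

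Average over $k$ with weights $u_k$ and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 3.2 (the trade-off)

**Upper bounds.** Take $\alpha=2+\rho^{-2}\le3\rho^{-2}$ in Theorem 3.1. Then $\sigma\le\rho$ and

$$R\le\log\Big(1+\frac{3K}{n\rho^2}\Big)\le3\log\Big(1+\frac{K}{n\rho^2}\Big).$$

Equal weights have $\sigma=0$ and $R\le\log K$.

For the lower bounds, fix a method with $\sigma\le\rho$. In both examples below, the outcome space is finite and $Q$ is a mixture of the models, so $R=\mathrm E\,\mathrm{KL}(Q\|p_{\hat w})$. We use the information inequality

$$|\partial_\theta\mathrm E_\theta T|\le\operatorname{sd}_\theta(T)\sqrt{nI(\theta)},\tag{8}$$

where $T$ is a statistic and $I(\theta)$ is the Fisher information of one observation.

**The first example.** Put

$$m=\lfloor K/2\rfloor\ge K/3,\qquad\Delta=\min\Big\{1,\frac{\sqrt{m/n}}{4\rho}\Big\}.$$

The outcomes are pairs $(j,s)$ with $1\le j\le m$ and $s=\pm1$. Model $(j,\pm)$ gives probability $(1\pm s\Delta)/2$ to $(j,s)$ and probability zero to outcomes with another first coordinate. If $K$ is odd, the last model is a point mass on an extra outcome that never occurs. For $\theta\in(-1,1)^m$, let

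$$Q_\theta(j,s)=\frac{1+s\Delta\theta_j}{2m}.$$

This is the mixture with weights $(1\pm\theta_j)/(2m)$.

Let $T_j=m(\hat w_{j,+}-\hat w_{j,-})$. Then

$$\|p_{\hat w}-Q_\theta\|_1\ge\frac\Delta m\sum_j|T_j-\theta_j|,\qquad\sum_j\operatorname{sd}_\theta(T_j)\le m\rho.$$

Draw $\theta$ uniformly. The information for $\theta_j$ is $\Delta^2/[m(1-\Delta^2\theta_j^2)]$, and $1-|\theta_j|\le(1-\Delta^2\theta_j^2)^{1/2}$. Integration by parts in $\theta_j$, followed by (8), gives

$$\mathrm E[\operatorname{sign}(\theta_j)T_j]=\mathrm E\big[(1-|\theta_j|)\,\partial_{\theta_j}\mathrm E_\theta T_j\big]\le\Delta\sqrt{n/m}\;\mathrm E\operatorname{sd}_\theta(T_j).$$

Since $|T_j-\theta_j|\ge|\theta_j|-\operatorname{sign}(\theta_j)T_j$, we obtain

$$\mathrm E\|p_{\hat w}-Q_\theta\|_1\ge\Delta\Big(\frac12-\Delta\rho\sqrt{n/m}\Big)\ge\frac\Delta4.\tag{9}$$

By Pinsker's and Jensen's inequalities, some $\theta$ has $R\ge\Delta^2/32$. This proves the lower bound in (5).

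**The second example.** Suppose $x=n\rho^2/K<1$. Let the models be the point masses on $K$ outcomes. Form $m=\lceil Kx^{1/3}\rceil$ disjoint blocks, each with $b=\lfloor K/m\rfloor$ outcomes. Independently for each block $j$, draw two independent uniform outcomes $u_j,u_j'$ from the block and an independent uniform angle $\phi_j\in[0,\pi/2]$. Set

$$Q=\frac1m\sum_j\big(\cos^2\phi_j\;\delta_{u_j}+\sin^2\phi_j\;\delta_{u_j'}\big).$$

The information for $\phi_j$ is at most $4/m$.

Let $W_j$ be the total weight that $\hat w$ gives to block $j$, and put $T_j=\hat w_{u_j'}-W_j/b$. At $\phi_j=0$ the data do not depend on $u'_j$, so $T_j$ has mean zero after averaging over $u_j'$. For given parameter values, $\operatorname{sd}(T_j)$ is at most the sum of $\operatorname{sd}(\hat w_k)$ over block $j$. Integrating (8) in $\phi_j$ and summing over blocks therefore gives

$$\sum_j\mathrm ET_j\le\frac\pi2\cdot2\sqrt{n/m}\,\sum_j\mathrm E\operatorname{sd}(T_j)\le\pi\rho\sqrt{n/m}.$$

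The same bound holds with $u_j$ in place of $u_j'$, by symmetry. Also $1/b\le2m/K\le2x^{1/3}+2/K$ and $\rho\sqrt{n/m}\le x^{1/3}$. Hence

$$\mathrm E\,p_{\hat w}(\operatorname{supp}Q)\le\frac2b+2\pi\rho\sqrt{n/m}\le15\max\{x^{1/3},1/K\}.$$

Because $\mathrm{KL}(Q\|p)\ge-\log p(\operatorname{supp}Q)$, Jensen's inequality shows that some $Q$ has

$$R\ge\tfrac13\min\{\log(1/x),\log K\}-\log15.\tag{10}$$

**Combining the examples.** Let $L=\min\{\log K,\log(1+1/x)\}$. If $x\ge1$, then (5) gives $R^*\ge L/1536$. If $x<1$, then (5) gives $R^*\ge1/1536$, which suffices when $L\le18$. When $L>18$, (10) gives $R^*\ge L/3-3\ge L/6$. ∎

### A.3 Proof of Theorem 3.3 (the worst-case example)

**The construction.** Fix an integer $r>4/\eta$, and put

$$a=\big\lfloor(K-rK^{1-1/r})^{1/r}\big\rfloor,\quad g=\lfloor K^{1-2/r}\rfloor,\quad\tau=\lceil K^{1/2-\eta/2}\rceil,\quad B=K^{1/2-\eta}.$$

Then $a^r+rag\le K$. As $K\to\infty$,

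$$a^r/K\to1,\qquad B/\tau\to0,\qquad ra\tau/\sqrt g\to0.\tag{11}$$

There is one common outcome, called $0$, and there are $K-a^r$ other outcomes. Among the latter, choose disjoint cells $C_{jl}$ of size $g$, for $1\le j\le r$ and $1\le l\le a$. For large $n$, let $Q$ give probability $(\log2)/n$ to every outcome in a cell, and the remaining probability to $0$.

Each outcome other than $0$ has a model that is a point mass on it. The remaining $a^r$ models, which we call *guesses*, are indexed by $h\in\{1,\dots,a\}^r$. Guess $h$ gives probability $1/(2n)$ to each outcome of $\bigcup_jC_{j,h_j}$ and probability $1-rg/(2n)$ to $0$. Since $\log2>1/2$, $Q$ is a mixture of any one guess with point masses.

**One guess is usually much the luckiest.** Let $X_{jl}$ be the number of distinct outcomes observed in $C_{jl}$, and put $s_h=\sum_jX_{j,h_j}$. Let $E_h$ be the event that $X_{j,h_j}\ge X_{jl}+\tau$ for all $j$ and all $l\ne h_j$. These events are disjoint and equally likely.

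As $n\to\infty$, the counts of the outcomes in the cells converge to independent Poisson variables with mean $\log2$. The $X_{jl}$ therefore converge to independent $\operatorname{Binomial}(g,1/2)$ variables, whose point probabilities are at most $g^{-1/2}$. If no $E_h$ occurs, then some pair $(j,l)$ satisfies $0\le X_{jl}-\max_{l'\ne l}X_{jl'}<\tau$. Conditioning on the other counts and taking a union bound gives

$$\lim_{n\to\infty}\Pr(E_h)\ge a^{-r}\big(1-ra\tau/\sqrt g\big).\tag{12}$$

**That guess receives almost all the weight.** Suppose $E_h$ occurs, and let $N_y$ be the count of outcome $y$. Since $n-N_0=O_P(1)$, we may assume $N_0>0$. Define $w^\circ$ by giving weight

$$W^\circ=\frac{N_0}{n-s_h/2}$$

to guess $h$, and weight $N_y/n-W^\circ p_h(y)$ to the point mass on each observed $y\ne0$. These weights are nonnegative and sum to one. Moreover, $p_{w^\circ}(y)=N_y/n$ at each observed $y\ne0$.

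Let $W$ be the total weight that $\hat w$ gives to the guesses. For observed $y$, put $z_y=p_{\hat w}(y)/p_{w^\circ}(y)$. Then $z_0=W/W^\circ$, and

$$\sum_yN_yz_y\le W\Big(n-\frac{s_h}2\Big)+\sum_{h'}\hat w_{h'}\frac{s_{h'}}2+n(1-W)\le n-\frac\tau2(W-\hat w_h).$$

Let $\psi(z)=z-1-\log z\ge0$. Closeness to stacking implies

$$B\ge\ell(w^\circ)-\ell(\hat w)=\sum_yN_y\big(\psi(z_y)+1-z_y\big)\ge N_0\,\psi(W/W^\circ)+\frac\tau2(W-\hat w_h).$$

Both terms on the right are nonnegative. Since $N_0\to\infty$ and $W^\circ\to1$ in probability, the first term forces $W=1-o_P(1)$ on $E_h$. The second then gives $\hat w_h\ge1-2B/\tau-o_P(1)$ on $E_h$.

Finally, $\operatorname{sd}(\hat w_h)\ge(\mathrm E\hat w_h^2)^{1/2}-\mathrm E\hat w_h$. Summing over $h$ and using (12),

$$\liminf_{n\to\infty}\sigma(\hat w)\ge\Big(1-\frac{2B}\tau\Big)\sqrt{a^r\big(1-ra\tau/\sqrt g\big)}-1.$$

By (11), the right side is $(1-o(1))\sqrt K$. ∎

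### A.4 Proof of Theorem 3.4 (changing $c$)

**Stability forces $c$ to be large.** Use the first example of Section A.2. Since $\Delta^2/32\le\varepsilon<1/32$, we have $\Delta<1$, and hence $\Delta^2\ge K/(48n\rho^2)$.

Let $Q_n$ be the empirical distribution. The true weights are at most $1/m$, so their divergence from the uniform weights is at most $\log(K/m)\le\log3$. Comparing $\hat w$ with them in (3) gives

$$\mathrm{KL}(Q_n\|p_{\hat w})\le\mathrm{KL}(Q_n\|Q_\theta)+\frac{c\log3}n.$$

Also $\mathrm E\,\mathrm{KL}(Q_n\|Q_\theta)\le\mathrm E\,\chi^2(Q_n\|Q_\theta)\le K/n$. The triangle inequality and Pinsker's inequality yield

$$\mathrm E\|p_{\hat w}-Q_\theta\|_1\le2\sqrt{2(K+c\log3)/n}.$$

Together with (9), this gives $K+c\log3\ge K/(6144\rho^2)$. Because $\rho\le1/120$, it follows that

$$c\log3\ge\frac{K}{12288\,\rho^2}.\tag{13}$$

**Accuracy forces $c$ to be small.** Let $Q=p_1=\delta_0$, and let $p_k=(1-t)\delta_0+t\delta_1$ for $k\ge2$, where $t=\min\{1/2,\ c\log K/(2n)\}$. Put $v=1-\hat w_1$. The first-order conditions for (3) give, for $k\ge2$,

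$$c\log\frac{\hat w_k}{\hat w_1}=-\frac{nt}{1-tv}\ge-2nt\ge-c\log K.$$

Thus $v\ge(1-v)(K-1)/K$, so $v\ge1/3$. The excess loss is $-\log(1-tv)\ge t/3$. Since it is at most $\varepsilon<1/32$, we must have $t<1/2$ and $c\log K\le6n\varepsilon$. Combining this with (13) proves the theorem. ∎

### A.5 Proof of Theorem 3.5 (the Gaussian limit)

**The upper bound.** The minimizer $w=w(Y)$ lies in the interior of the simplex and satisfies $w_k\propto\exp\langle a_k,Y-Aw\rangle$. It is smooth by the implicit function theorem. With $\Sigma=\operatorname{diag}(w)-ww^\top$, differentiation gives $dw=\Sigma A^\top(dY-A\,dw)$. Putting $D=A\Sigma^{1/2}$ and solving,

$$\nabla w_k=(I+DD^\top)^{-1}D\,\Sigma^{1/2}e_k.$$

The singular values of $(I+DD^\top)^{-1}D$ have the form $s/(1+s^2)\le1/2$. Hence $\|\nabla w_k\|^2\le w_k/4$.

Let $\mu_k=\mathrm Ew_k$ and $\nu_k=\mathrm Ew_k^2$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm E[f^2\log(f^2/\mathrm Ef^2)]\le2\,\mathrm E\|\nabla f\|^2$. For $f=w_k$, Jensen's inequality under the density $w_k^2/\nu_k$ shows that the left side is at least $\nu_k\log(\nu_k/\mu_k^2)$. Therefore

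$$\nu_k\log(\nu_k/\mu_k^2)\le\mu_k/2.$$

Put $\Lambda=K/(\log K)^2$. For each $k$, either $\nu_k\le\Lambda\mu_k^2$ or $\nu_k\le\mu_k/(2\log\Lambda)$. Since $\sum_k\mu_k=1$ and $\sum_k\sqrt{\mu_k}\le\sqrt K$,

$$\sigma\le\sum_k\sqrt{\nu_k}\le\sqrt\Lambda+\sqrt{\frac K{2\log\Lambda}}=(1+o(1))\sqrt{\frac K{2\log K}}.$$

**The lower bound.** Take $d=K$, $\theta=0$ and $A=LI$ with $L^2=8\log K$. By symmetry, $\sigma^2=K\,\mathrm E\|w\|^2-1$.

The first-order conditions say that $\log w_k+L^2w_k-LY_k$ does not depend on $k$. Put $u_k=w_k/(1+L^2w_k)\le L^{-2}$. Differentiating these conditions and using $\sum_kw_k=1$ gives

$$\sum_k\frac{\partial w_k}{\partial Y_k}=L\sum_ku_k\Big(1-\frac{u_k}{\sum_ju_j}\Big)\ge L\sum_ku_k-\frac1L\ge\frac{L}{1+L^2\|w\|^2}-\frac1L.$$

The last step is Jensen's inequality with weights $w_k$. By Gaussian integration by parts, the left side has expectation

$$\mathrm E\langle Y,w\rangle\le\mathrm E\max_kY_k\le\sqrt{2\log K}=L/2.$$

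Another use of Jensen's inequality gives

$$\frac1{1+L^2\,\mathrm E\|w\|^2}\le\frac12+\frac1{L^2}.$$

Thus $\mathrm E\|w\|^2\ge(1-o(1))/(8\log K)$, which proves the lower bound.

**The other two methods.** Keep $A=LI$ and $\theta=0$, but let $L$ vary. As $L\to0$, stacking puts all its weight on $\arg\max_kY_k$ with probability tending to one. The negative exponentiated weights are proportional to $e^{LY_k}$, and they converge to the same vertex as $L\to\infty$. That vertex is uniformly distributed, so in both cases $\sigma\to\sqrt{K-1}$, the largest possible value. ∎
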